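\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\N{\mathcal N}
\newcommand\one{\mathbf 1}
\newcommand\HS{\mathrm{HS}}
\newcommand\h{\mathsf h}

\title[On the Jacobian of Networks Pruned by Sensitivity]{On the Jacobian of Deep Networks Pruned by Sensitivity:\\ Exact Scaling and Rank-One Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sensitivity-based pruning (SNIP) keeps the weights for which $|W\,\partial\mathcal L/\partial W|$ is largest. Its mask depends on every weight of the network, so the stability theory of random and magnitude-based pruning does not apply. We determine the growth rate of the Jacobian of a wide ReLU network pruned in this way, with its true gates and with no independence approximation. At every sparsity above $3/4$ exactly one scaling factor stabilizes the norm. This factor depends neither on the data nor on the loss, and variance matching exceeds it by a factor of at least $\sqrt2$ per layer. Moreover, no rescaling of the layers returns the network to the edge of chaos: the Jacobian has rank one up to an exponentially small relative error, and different inputs align exponentially fast. Giving the surviving weights random signs removes the collapse of the Jacobian. The proofs rest on a universality theorem for thresholded Gaussian matrices conditioned on a forward and a backward pass.
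\end{abstract}

\maketitle

\section{Introduction}

Deep networks are hard to train when their input-output Jacobian grows or decays exponentially with depth. For wide ReLU networks with i.i.d.\ Gaussian weights, avoiding this singles out the variance $2/n$, known as the edge of chaos \cite{schoenholz,pennington}. There the largest and the root-mean-square singular values of the Jacobian are both sub-exponential in the depth $L$, and distinct inputs remain separated by an angle of order $1/L$ \cite{hdr}.

Dadoun, Hayou, Salam, Seddik and Youssef \cite{source} asked how to preserve stability after pruning. Using the universality theory of \cite{bvh}, and modelling the gates as independent of the weights, they proved that \emph{variance matching} suffices for random and magnitude-based pruning: one rescales the surviving weights so that their second moment is restored. They left open the case of sensitivity-based pruning \cite{snip}, in which the mask is computed from gradients on a batch of data. Each mask then depends on all the layers, and the gates of the pruned network are correlated with the masks.

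Lee, Ajanthan, Gould and Torr \cite{lee} observed experimentally that pruning degrades the Jacobian spectrum. Hayou, Ton, Doucet and Teh \cite{robust} argued, within a mean-field approximation, that variance matching brings a network pruned by sensitivity back to the edge of chaos. Pham, Ta and Tran-Thanh \cite{graphon} identified the graphon limit of the mask in a factorized model of the scores. The law of the mask alone, however, does not determine the Jacobian, as our results show. To our knowledge, its growth rate was not known.

We determine this rate for ReLU networks pruned matrix by matrix, which is the setting of \cite{source}, at a fixed sparsity $s>3/4$.
\begin{itemize}
\item \emph{Exact scaling.} The norm of the Jacobian is $\lambda(s)^Le^{o(L)}$, where $\lambda(s)$ is the growth rate of an explicit recursion (Theorem~\ref{thm:main}). The stabilizing factor $1/\lambda(s)$ is the same for every batch and every loss. Under variance matching the norm is at least $2^{L/2}e^{o(L)}$.
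\item \emph{Rank-one collapse.} However the layers are rescaled, the second singular value is at most $e^{-\gamma L}$ times the first, with $\gamma=\gamma(s)>0$. Thus either the norm explodes or all directions but one vanish. Different inputs also align exponentially fast (Corollary~\ref{cor:align}).
\item \emph{A remedy.} If the surviving weights receive independent random signs, the gap disappears. The stabilizing factor is then exactly $1/\sqrt2$ times the variance-matching factor (Theorem~\ref{thm:signs}).
\end{itemize}
The collapse occurs at infinite width. It is therefore distinct from the separation of singular values in long products of matrices of fixed size \cite{haas}.

\smallskip
We work with the Multi-Layer Perceptron
\begin{equation}\label{eq:mlp}
Y_0(x)=W_{\rm in}x,\qquad Y_l(x)=W_l\,\phi(Y_{l-1}(x))\quad(1\le l\le L),\qquad Y_{\rm out}(x)=W_{\rm out}\,\phi(Y_L(x)).
\end{equation}
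Here $\phi(z)=\max(z,0)$ and $\phi'(z)=\one_{z>0}$. The matrices $W_{\rm in}\in\R^{n\times d}$, $W_l\in\R^{n\times n}$ and $W_{\rm out}\in\R^{d_{\rm out}\times n}$ have independent centered Gaussian entries of variances $1$, $2/n$ and $1/n$. A \emph{batch} is a fixed family $x_1,\dots,x_m$ of nonzero, pairwise non-collinear inputs. A \emph{loss} $\mathcal L$ is a differentiable function of $Y_{\rm out}(x_1),\dots,Y_{\rm out}(x_m)$ whose gradient at these outputs is almost surely nonzero.

For $1\le l\le L$, the pruned matrix $X_l$ keeps the $\lceil(1-s)n^2\rceil$ entries of $W_l$ with the largest scores $|W_l^{ij}\,\partial\mathcal L/\partial W_l^{ij}|$ and sets the others to zero. We always assume $3/4<s<1$. In deep layers about three quarters of the scores are exactly zero, so at smaller sparsities the scores do not determine the mask. The pruned network and its Jacobian at an input $x$ are
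\[
z^0=W_{\rm in}x,\quad h^l=\phi(z^l),\quad z^l=X_lh^{l-1},\quad D_l=\mathrm{Diag}(\phi'(z^l)),\qquad J=X_LD_{L-1}\cdots X_1D_0 .
\]
We call $x$ \emph{admissible} if it is not a nonpositive multiple of any $x_a$. Some such condition is needed, since the pruned network vanishes at $-x_1$ when $m=1$. Multiplying each $X_l$ by a factor $\alpha_l>0$, which may be random, leaves the gates unchanged and multiplies $J$ by $\alpha_1\cdots\alpha_L$. It is therefore enough to study the unscaled network.

\begin{definition}[Stable Jacobian]
For a random quantity $Z=Z_{n,L}$ we write $Z=\varrho^Le^{o(L)}$ if, for every $\varepsilon>0$ and every sufficiently large fixed $L$,
\[
\P\big(\varrho^Le^{-\varepsilon L}\le Z\le \varrho^Le^{\varepsilon L}\big)\xrightarrow[n\to\infty]{}1 .
\]
A Jacobian is stable if its spectral norm is $e^{o(L)}$.
\end{definition}

This is the notion of \cite{source}, stated in probability. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\HS$ for the Euclidean, spectral and Hilbert--Schmidt norms, and $\|\cdot\|_2$, $\|\cdot\|_4$ for norms of random variables. The letters $g,g_1,g_2,\dots$ denote independent standard Gaussians. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. ``With high probability'' refers to $n\to\infty$ at fixed $L$.

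\section{The Dense Network at Initialization}\label{sec:dense}

We first describe the quantities from which the scores are computed. By homogeneity we may take $|x_a|=1$, absorbing the norms into the loss. Put $p=md_{\rm out}$, and let $Y^l\in\R^{n\times m}$ have columns $Y_l(x_a)$. The backward pass consists of matrices $B^l,\Delta^l\in\R^{n\times p}$, each made of $m$ blocks:
\[
B^L_a=\sqrt n\,W_{\rm out}^\top,\qquad \Delta^l_a=\mathrm{Diag}\big(\phi'(Y_l(x_a))\big)B^l_a,\qquad B^{l-1}=W_l^\top\Delta^l .
\]
Let $\mathcal F$ be the $\sigma$-field generated by $W_{\rm in}$ and all the $Y^l,B^l$. Let $r=(r_1,\dots,r_m)\in\R^p$ be the gradient of the loss in the outputs, normalized so that $|r|=1$. It is $\mathcal F$-measurable. Up to a common positive factor, $\partial\mathcal L/\partial W_l^{ij}$ equals
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{a=1}^m\langle r_a,\Delta_a\rangle\,\phi(Y'_a),
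\end{equation}
where $\Delta$ is row $i$ of $\Delta^l$ and $Y'$ is row $j$ of $Y^{l-1}$. A prime on a neuron's variables always refers to the preceding layer.

Define $m\times m$ matrices with unit diagonal by $K^0_{aa'}=\langle x_a,x_{a'}\rangle$, $\Sigma^L=\one\one^\top$ and
\[
K^{l+1}=2\E[\phi(Y)\phi(Y)^\top],\qquad \dot K^l=2\E[\phi'(Y)\phi'(Y)^\top],\qquad \Sigma^{l-1}=\Sigma^l\odot\dot K^l,\qquad Y\sim\N(0,K^l).
\]
On $\R^p$ we write $\Sigma^l$ for $\Sigma^l\otimes I_{d_{\rm out}}$. We use the known asymptotics \cite{hdr}
\begin{equation}\label{eq:corr}
1-K^l_{aa'}\sim\frac{9\pi^2}{2l^2}\qquad(a\ne a',\ l\to\infty).
\end{equation}

\begin{lemma}[Deep kernels]\label{lem:kernels}
For $l\ge1$ the matrix $K^l$ is positive definite and has nonnegative entries. With constants depending only on the batch,
\[
\Sigma^l\succeq\big(1-e^{-c(L-l)/L}\big)I,\qquad \E\big|(K^l)^{-1/2}\phi(Y')\big|^4\le C\quad\text{for }Y'\sim\N(0,K^{l-1}).
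\]
\end{lemma}

\begin{proof}
The functions $\phi(Y_a)$ are singular on distinct hyperplanes, so they are linearly independent. The same holds for the $\phi'(Y_a)$. By induction, $K^{l+1}$ and $\dot K^l$ are positive definite for $l\ge0$.

Since $\dot K^l_{aa'}=1-\arccos(K^l_{aa'})/\pi$, equation \eqref{eq:corr} gives $\dot K^l=(1-3/l)\one\one^\top+(3/l)I+o(1/l)$. Hence $\dot K^l\succeq(c/l)I$, and likewise $K^l\succeq(c/l^2)I$. If $S\succeq aI$ and $S'\succeq a'I$ have unit diagonal, the Schur product theorem applied to $S-aI$ and $S'-a'I$ gives $S\odot S'\succeq(1-(1-a)(1-a'))I$. Iterating proves the first bound.

For the second, $\phi(Y')-\phi(Y'_1)K^le_1$ is $O(1/l)$ in $L^4$ by \eqref{eq:corr}. It remains to note that $\|(K^l)^{-1/2}\|\le Cl$ and $|(K^l)^{1/2}e_1|=1$.
\end{proof}

For a layer $1\le l\le L$ put $G=\sqrt{n/2}\,W_l$, $H=\phi(Y^{l-1})$, $\Delta=\Delta^l$, and define the $\mathcal F$-measurable matrices
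\begin{align*}
\bar H&=H(H^\top H/n)^{-1/2},& P_H&=I-\bar H\bar H^\top/n,& \bar Y&=G\bar H/\sqrt n,\\
\bar\Delta&=\Delta(\Delta^\top\Delta/n)^{-1/2},& P_\Delta&=I-\bar\Delta\bar\Delta^\top/n,& \bar B&=P_HG^\top\bar\Delta/\sqrt n .
\end{align*}
The \emph{type} $\omega^l_i$ of neuron $i$ in layer $l$ lists the $i$-th rows of $Y^l,B^l,\Delta^l$, of the matrices $\bar Y,\bar\Delta$ of layer $l$, and of the matrices $\bar H,\bar B$ of layer $l+1$, whenever those layers exist. For $l=0$ it also contains $z^0_i$. Convergence of laws is always meant in the Wasserstein distance $\mathcal W_2$.

\begin{lemma}[Conditioning on the two passes]\label{lem:dense}
Fix $L\ge2$. With high probability the matrices above are well defined and all types have norm at most $n^{1/100}$. The empirical law of $(\omega^l_i)_i$ converges in probability. In the limit, $Y\sim\N(0,K^l)$, the vector $B\sim\N(0,\Sigma^l)$ is independent of the forward variables, $\Delta_a=\phi'(Y_a)B_a$, and the rows of the four matrices of layer $l$ are
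\[
\bar Y=(K^l)^{-1/2}Y,\quad \bar H=\sqrt2\,(K^l)^{-1/2}\phi(Y'),\quad \bar\Delta=\sqrt2\,(\Sigma^{l-1})^{-1/2}\Delta,\quad \bar B=(\Sigma^{l-1})^{-1/2}B'.
\]
Given $\mathcal F$, the layers are independent and each $G$ is distributed as
\begin{equation}\label{eq:cond}
n^{-1/2}\big(\bar Y\bar H^\top+\bar\Delta\bar B^\top\big)+P_\Delta G^\circ P_H,
\end{equation}
where $G^\circ$ has i.i.d.\ standard Gaussian entries.
\end{lemma}

\begin{proof}
This is the Gaussian conditioning argument of \cite{bolthausen,bm,yang}. Reveal $W_{\rm in},Y^1,\dots,Y^L,B^L,\dots,B^0$ in this order. Each step observes a linear function of one Gaussian matrix, with coefficients determined by earlier observations. The unobserved components therefore remain independent Gaussians, which gives \eqref{eq:cond}.

Given the earlier observations, the rows of $Y^l$ are i.i.d.\ $\N(0,2H^\top H/n)$, and
\[
B^{l-1}\overset{d}=H(H^\top H)^{-1}(Y^l)^\top\Delta+P_HZ,
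\]
where $Z$ has i.i.d.\ rows $\N(0,2\Delta^\top\Delta/n)$. By downward induction $(Y^l)^\top\Delta/n\to0$, because in the limit $B$ is centered and independent of $Y$. Also $H^\top Z/n\to0$. Hence $B^{l-1}$ and $P_HB^{l-1}$ both equal $Z+H\cdot o(1)$. The remaining claims follow from the law of large numbers, Gaussian tail bounds and the invertibility given by Lemma~\ref{lem:kernels}.
\end{proof}

\section{Universality of Conditioned Layers}

This section concerns one layer, along a sequence $n\to\infty$. Row $i$ carries a deterministic type $\omega_i$ that contains $(\bar Y_i,\bar\Delta_i)$. Column $j$ carries a deterministic type $\omega'_j$ that contains $(\bar H_j,\bar B_j)$. We make the following assumptions.
\begin{enumerate}
\item[(A)] $\bar H^\top\bar H=nI_m$, $\bar\Delta^\top\bar\Delta=nI_p$, and all types have norm at most $n^{1/100}$. Their empirical laws converge to those of $\omega$ and $\omega'$, in which $\bar Y$ and $\bar B$ are standard Gaussian vectors.
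\item[(B)] $G$ has the law \eqref{eq:cond}, and $X_{ij}=\sqrt{2/n}\,\Phi_{ij}(G_{ij})$ with $\Phi_{ij}(\xi)=\xi\one_{|\xi|>\tau_{ij}}$ for deterministic $\tau_{ij}\in[0,\infty]$.
\item[(C)] The numbers $v_{ij}=\E[g^2;|g|>\tau_{ij}]$ equal $V_n(\omega_i,\omega'_j)$, where $V_n$ converges locally uniformly to a continuous function $V$.
\end{enumerate}
We say that random laws $\pi_n$ \emph{converge exponentially} to $\pi$ if for every $\delta>0$ there is $c>0$ with $\P(\mathcal W_2(\pi_n,\pi)>\delta)\le e^{-cn}$ for large $n$. This speed is what will allow us to pass from single vectors to spectral norms. We write $\E'$ for the expectation over the column variables.

\begin{theorem}[One-layer universality]\label{thm:layer}
Assume {\rm(A)--(C)}. Let $f$ be a deterministic matrix with a fixed number of columns, whose rows satisfy $\sum_{j\le n}|f_j|^2=O(n)$.
\begin{enumerate}
\item[(a)] For large $n$, $\P(\|X\|>C)\le e^{-n}$, where $C$ depends only on $m$ and $p$.
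\item[(b)] Along a subsequence, the empirical law of $(\omega_i,(Xf)_i,\operatorname{sign}(Xf)_i)$ converges exponentially to a deterministic limit.
\item[(c)] Suppose that the empirical law of $(\omega'_j,f_j)$ converges to that of $(\omega',\mathsf f)$. Then the empirical law of $(\omega_i,(Xf)_i)$ converges exponentially to that of $(\omega,\zeta)$, where, given $\omega$,
\begin{equation}\label{eq:state}
\zeta\sim\N\big(A^\top\bar Y+O^\top\bar\Delta,\ 2\E'[V\mathsf f\mathsf f^\top]-A^\top A\big),\qquad A=\sqrt2\,\E'[V\bar H\mathsf f^\top],\quad O=\sqrt2\,\E'[V\bar B\mathsf f^\top].
\end{equation}
The same holds if $f$ is random, independent of $X$, and the empirical law of $(\omega'_j,f_j)$ converges exponentially.
\end{enumerate}
\end{theorem}

The terms $A$ and $O$ are the traces left in the surviving weights by the forward and backward passes. The second is an Onsager term in the sense of \cite{bolthausen,bm}. The proof uses two lemmas. The first controls the dependence between rows and requires no regularity of the mask or of the gates. The second identifies the law of one row.

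\begin{lemma}[Decoupling]\label{lem:dec}
Let $(Z_k)$ be either the family of rows or the family of entries of $G$. For large $n$ and all measurable $F_k\ge0$,
\[
\E\prod_kF_k(Z_k)\le\prod_k\big(\E F_k(Z_k)^2\big)^{1/2}.
\]
Consequently Hoeffding's and Bernstein's inequalities hold, with different absolute constants, for sums of functions of the $Z_k$.
\end{lemma}

\begin{proof}
Chen, Dafnis and Paouris \cite[Theorem~1(i)]{cdp} prove this form of the Brascamp--Lieb inequality for jointly Gaussian vectors $Z_k$ whose joint covariance is dominated by twice its block diagonal part. The covariance of $G$ is $P_\Delta\otimes P_H\preceq I\otimes P_H\preceq I$. By (A) the diagonal entries of $P_\Delta$ and $P_H$ tend to $1$ uniformly, so the condition holds for both families. The last assertion follows by taking the $F_k$ to be exponentials.
\end{proof}

\begin{lemma}[One row]\label{lem:row}
Put $A_i=\frac{\sqrt2}n\sum_jv_{ij}\bar H_jf_j^\top$ and $O_i=\frac{\sqrt2}n\sum_jv_{ij}\bar B_jf_j^\top$. Row $i$ of $G$ can be coupled with $g_1,\dots,g_n$ so that
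\[
(Xf)_i=A_i^\top\bar Y_i+O_i^\top\bar\Delta_i+\frac1{\sqrt n}\sum_j\Big(\sqrt2\,f_j\Phi_{ij}(g_j)-A_i^\top\bar H_j\,g_j\Big)+o(1)
\]
in $L^2$, uniformly in $i$.
\end{lemma}

\begin{proof}
Realize the row as $G_{ij}=\E G_{ij}+(P_\Delta)_{ii}^{1/2}(P_H\mathbf g)_j$ with $\mathbf g=(g_1,\dots,g_n)$. Put $\eta=n^{-0.96}$. By (A), $\E G_{ij}=O(\sqrt\eta)$, and the covariance of $G_{ij}$ with $G_{ik}$, or with $g_k$, is $\one_{j=k}+O(\eta)$.

Let $\Psi_j(\xi)=\Phi_{ij}(\xi)-v_{ij}\xi$. This function is odd, $|\Psi_j(\xi)|\le|\xi|$, and $\E[g\Psi_j(g)]=0$. The map $(M,\sigma)\mapsto\E\Psi_j(M+\sigma g)$ is smooth near $(0,1)$, with derivatives bounded uniformly in the threshold. It vanishes when $M=0$, and its derivative in $M$ vanishes at $(0,1)$. Thus $\E\Psi_j(G_{ij})=O(\eta)$, and the first Hermite coefficient of $\Psi_j(G_{ij})$, as a function of the standardized entry, is $O(\sqrt\eta)$.

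Set $R_j=\Psi_j(G_{ij})-\Psi_j(g_j)$. For $j\ne k$, expand the four terms of $\E R_jR_k$ in Hermite polynomials. Order zero contributes $O(\eta^2)$. Order one contributes $O(\sqrt\eta\cdot\sqrt\eta\cdot\eta)$. The higher orders contribute $O(\eta^2)$, because the correlations are $O(\eta)$. Moreover $\E R_j^2\to0$ uniformly, because $G_{ij}-g_j\to0$ in $L^2$ and $g_j$ has a bounded density. Therefore
\[
\E\Big|\frac1{\sqrt n}\sum_jf_jR_j\Big|^2\le o(1)+O(n\eta^2)=o(1).
\]
We may thus replace $\Phi_{ij}(G_{ij})$ by $\Phi_{ij}(g_j)+v_{ij}(G_{ij}-g_j)$. Substituting the expression for $G_{ij}$ and using $(P_\Delta)_{ii}\to1$ gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
The variables $\Phi_{ij}(G_{ij})$ are uniformly sub-Gaussian. By Lemma~\ref{lem:dec}, $\sqrt n\,\langle u,(X-\E X)u'\rangle$ is sub-Gaussian with an absolute constant for all unit vectors $u,u'$. The usual net argument \cite[Section~4.4]{vershynin} gives $\|X-\E X\|\le C$ with probability at least $1-e^{-n}$. Since $\Phi_{ij}$ is odd, $|\E\Phi_{ij}(G_{ij})|\le C|\E G_{ij}|$. Hence $\|\E X\|\le Cn^{-1/2}\|\E G\|_\HS\le C$, which proves (a).

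The same estimates show that $(Xf)_i=M_i+\xi_i$, where $M_i$ is deterministic with $|M_i|\le C(|\bar Y_i|+|\bar\Delta_i|)$, and $\xi_i$ is centered and uniformly sub-Gaussian. The expected empirical laws in (b) are therefore relatively compact in $\mathcal W_2$. Apply Lemma~\ref{lem:dec} to the rows. The empirical average of a bounded test function deviates from its mean by more than $\delta$ with probability at most $e^{-cn}$. The same is true of the averages of $|\xi_i|^2$ and $\langle M_i,\xi_i\rangle$, and hence of the second moment. Every $\mathcal W_2$-neighborhood of a law contains one defined by the second moment and finitely many bounded continuous test functions. So the empirical laws converge exponentially whenever their expectations converge. This proves (b).

In case (c), convergence in $\mathcal W_2$ gives $\max_j|f_j|=o(\sqrt n)$. The sum in Lemma~\ref{lem:row} has independent centered terms, satisfies Lyapunov's condition uniformly in $i$, and has covariance $\frac2n\sum_jv_{ij}f_jf_j^\top-A_i^\top A_i$. By (C), this covariance, $A_i$ and $O_i$ converge to the bounded continuous functions of $\omega_i$ in \eqref{eq:state}, uniformly for $\omega_i$ in compact sets. This identifies the limit for deterministic $f$.

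Finally, for each $\delta>0$ there are $\delta',c>0$ such that, for large $n$, every deterministic input within $\delta'$ of its limit gives an output within $\delta$ of its limit with probability at least $1-e^{-cn}$. Otherwise a sequence of counterexamples would contradict what we have just proved. Conditioning on $f$ gives the random case.
\end{proof}

\section{Jacobian in Networks Pruned by Sensitivity}

Define $t>0$ and two constants $\nu,\kappa\in(0,1)$ by
\[
\P(|g_1g_2g_3|>t)=4(1-s),\qquad \nu=\E[g_1^2;|g_1g_2g_3|>t],\qquad\kappa=\E[g_1^2g_2^2;|g_1g_2g_3|>t].
\]
Let $v(\xi)=\E[g^2;|g|\xi>t]$ and $v_\beta(y)=v(\beta y)$ for $\beta>0$. The function $v$ is smooth, vanishes on $(-\infty,0]$, and increases strictly to $1$ on $(0,\infty)$.

Let $y$ be a standard Gaussian and let $b$ be an independent copy of $|g|$. A \emph{state} is a pair $(\mu,q)$ of bounded measurable functions on $(0,\infty)$ with $0\le\mu\le\sqrt q$. Given a state, put $z=\mu(b)y+\sqrt{q(b)-\mu(b)^2}\,g$ with $g$ independent of $(y,b)$, and define
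\begin{equation}\label{eq:T}
T(\mu,q)(\beta)=\Big(2\E[v_\beta(y)\,y\,\phi(z)],\ 2\E[v_\beta(y)\,\phi(z)^2]\Big).
\end{equation}
By Cauchy--Schwarz this is again a state. Write $(\mu_k^*,q_k^*)=T^k(1,1)$ and set
\begin{equation}\label{eq:lambda}
\lambda=\lambda(s)=\lim_{k\to\infty}\big(\E q_k^*(b)\big)^{1/(2k)} .
\end{equation}
Lemma~\ref{lem:rate} shows that the limit exists, that $\kappa<\lambda\le\sqrt\kappa$, and that $\lambda\ge\sqrt{\nu/2}$. It also gives computable bounds that converge to $\lambda$ from both sides.

\begin{theorem}[Exact scaling and rank-one collapse]\label{thm:main}
For every $s\in(3/4,1)$ there is $\gamma>0$ such that the following holds for every batch, every loss and every admissible input.
\begin{enumerate}
\item[(i)] Both $\|J\|$ and $|z^L|/|z^0|$ are $\lambda^Le^{o(L)}$. In particular, multiplying the surviving weights by $\alpha>0$ gives a stable Jacobian if and only if $\alpha=1/\lambda(s)$.
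\item[(ii)] Let $\Pi$ be the projection orthogonal to $z^L$, and let $\sigma_2(J)$ be the second singular value of $J$. For every sufficiently large $L$, with high probability,
\[
\sigma_2(J)\le\|\Pi J\|\le e^{-\gamma L}\,\frac{|z^L|}{|z^0|}\le e^{-\gamma L}\|J\| .
\]
These inequalities are unaffected by any rescaling of the layers.
\end{enumerate}
\end{theorem}

\begin{corollary}[Variance matching explodes]\label{cor:var}
Rescale each $X_l$ so that its entries have mean square $2/n$. For every $\varepsilon>0$ and every sufficiently large $L$, the resulting Jacobian has norm at least $2^{L/2}e^{-\varepsilon L}$ with high probability.
\end{corollary}

\begin{corollary}[Inputs align exponentially fast]\label{cor:align}
Suppose that every point of the segment $[x,x']$ is admissible. For every sufficiently large $L$, with high probability, the angle between $z^L(x)$ and $z^L(x')$ is at most $e^{-\gamma L/2}$.
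\end{corollary}

The hypothesis of Corollary~\ref{cor:align} holds, for instance, if all inputs are nonzero and have nonnegative coordinates. In the dense network the same angle is asymptotic to $3\pi/L$ for non-collinear inputs, by \eqref{eq:corr}.

The cause of the collapse is visible in one identity. If $(y,z)$ is centered Gaussian with $\E yz=\mu$ and $\E z^2=q$, integration by parts gives
\[
\E[v(y)\phi(z)^2]=q\,\E[v(y)\phi'(z)]+\mu\,\E[v'(y)\phi(z)].
\]
Think of $y$ and $z$ as the dense and pruned pre-activations of a neuron, and of $v(y)$ as the share of its outgoing squared weight that survives. The left side governs the signal, and the first term on the right governs a generic perturbation. For random and magnitude-based pruning $v$ is constant and the two agree. Sensitivity-based pruning favors strongly activated neurons, so $v'>0$ and the signal grows faster.

We first analyze the recursion that describes deep layers, and then transfer the estimates to the network.

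\subsection{The deep recursion}
In this subsection constants depend only on $s$. Put
\[
\psi(\beta)=2\E[v_\beta(y)y^2]=\E[v(\beta b)b^2]\in(0,1).
\]
Then $\psi$ is increasing, $\E\psi(b)=\kappa$ and $T(1,1)=(\psi,\psi)$. Increasing functions of $b$ are positively correlated, so
\begin{equation}\label{eq:cheb}
2\E v_\beta(y)=\E v(\beta b)\le\psi(\beta),\qquad \E[y\,v_\beta(y)]\ge\sqrt{2/\pi}\;\E v_\beta(y).
\end{equation}

\begin{lemma}[Growth of the signal]\label{lem:rate}
The limit \eqref{eq:lambda} exists, and for all $k\ge1$,
\[
\E\mu_k^*(b)\le\lambda^k\le(\E q_k^*(b))^{1/2}\le C\,\E\mu_k^*(b).
\]
Moreover $\kappa<\lambda\le\sqrt\kappa$ and $\lambda^2\ge\nu/2$. Every orbit $(\mu_{k+1},q_{k+1})=T(\mu_k,q_k)$ with $\E q_1(b)=1$ satisfies $\E q_k(b)\asymp\lambda^{2k}$ and, for $k\ge4$, uniformly on $(0,\infty)$,
\begin{equation}\label{eq:shape}
\mu_k\asymp\lambda^k\psi,\qquad q_k\asymp\lambda^{2k}\psi,\qquad\mu_k^2\le\psi q_k .
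\end{equation}
\end{lemma}

\begin{proof}
The map $T$ commutes with the scaling $a\cdot(\mu,q)=(a\mu,a^2q)$, $a\ge0$. It also preserves the pointwise order. Indeed, along a segment of covariances, the derivative of $\E[F_1(y)F_2(z)]$ is
\[
(d\mu)\,\E[F_1'(y)F_2'(z)]+\tfrac12(dq)\,\E[F_1(y)F_2''(z)].
\]
Both expectations are nonnegative when $F_1$ is nonnegative and nondecreasing and $F_2$ is nondecreasing and convex. After smoothing $\phi$, this covers both coordinates of \eqref{eq:T}.

Abbreviate $\E\mu=\E\mu(b)$, and similarly for other functions. We have
\begin{equation}\label{eq:sandwich}
(\E\mu)\cdot T(1,1)\le T(\mu,q)\le\sqrt{\E q}\cdot T(1,1).
\end{equation}
The lower bound is Jensen's inequality given $y$. The upper bound follows by raising $\mu$ to $\sqrt q$. Lowering $\mu$ to $0$ instead gives
\begin{equation}\label{eq:zero}
T(\mu,q)(\beta)\ge\Big(\sqrt{2/\pi}\;\E[yv_\beta(y)]\,\E\sqrt q,\ \ \E[v_\beta(y)]\,\E q\Big).
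\end{equation}
Along any orbit these bounds give $\frac\nu2\E q_k\le\E q_{k+1}\le\kappa\,\E q_k$ and
\begin{equation}\label{eq:twostep}
\E\mu_{k+2}\ge c\,\E\sqrt{q_{k+1}}\ge c\sqrt{\E q_k}\ge c\sqrt{\E q_{k+2}} .
\end{equation}
By \eqref{eq:sandwich} and monotonicity, $\E\mu_k^*$ is supermultiplicative and $\sqrt{\E q_k^*}$ is submultiplicative. The two sequences are comparable by \eqref{eq:twostep}. This proves the first assertion and $\nu/2\le\lambda^2\le\kappa$. For the state $(\psi,\psi)$ we have $\mu^2<q$, so Jensen's inequality is strict. Thus $\lambda^2\ge\E\mu_2^*>\kappa^2$.

For an orbit with $\E q_1=1$ we have $\E\mu_3\ge c$ and $\E q_3\le1$. Hence $c\cdot T^{k-3}(1,1)\le(\mu_k,q_k)\le T^{k-3}(1,1)$ for $k\ge4$, and \eqref{eq:sandwich} gives the first two relations of \eqref{eq:shape}. The third is Cauchy--Schwarz.
\end{proof}

We now add a tangent vector. Let $\bar B$ be a standard Gaussian vector in $\R^p$, independent of $y$, and realize $b$ as $|\langle e,\bar B\rangle|$ for a unit vector $e$. For variables defined jointly with $(y,\bar B)$, put $[f_1,f_2]_\beta=2\E[v_\beta(y)f_1f_2]$.

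A \emph{deep trajectory} is a sequence of square-integrable laws of $(y,\bar B,h_k,u_k)$, $k\ge0$, of the following kind. Initially $h_0\ge0$, the law of $(y,\bar B,h_0)$ is invariant under $\bar B\mapsto-\bar B$, and $u_0$ is arbitrary. For $k\ge1$,
\begin{equation}\label{eq:deep}
h_k=\one_{y>0}\,\phi(z_k),\qquad u_k=\one_{y>0,\,z_k>0}\,\big(w_k+\langle\bar B,O_k(b)\rangle\big),\qquad O_k(\beta)=[\bar B,u_{k-1}]_\beta .
\end{equation}
Here, given $\bar B$, the vector $(y,z_k,w_k)$ is centered Gaussian with covariance
\[
\begin{pmatrix}1&\mu_k&\dot\mu_k\\ \mu_k&q_k&\dot q_k\\ \dot\mu_k&\dot q_k&\rho_k\end{pmatrix}(b),\qquad
\begin{aligned}
\mu_k&=[y,h_{k-1}],& q_k&=[h_{k-1},h_{k-1}],\\
\dot\mu_k&=[y,u_{k-1}],& \dot q_k&=[h_{k-1},u_{k-1}],\qquad\rho_k=[u_{k-1},u_{k-1}].
\end{aligned}
\]
The pairs $(\mu_k,q_k)$ form an orbit of $T$. By symmetry $[\bar B,h_k]=0$. Consequently, replacing $(u_k)$ by $(h_k)$, or by $(u_k-\chi h_k)$ for a constant $\chi$, gives another deep trajectory.

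\begin{proposition}[Tangent vectors align with the signal]\label{prop:deep}
There is $\theta=\theta(s)<1$ with the following property. For every deep trajectory with $\E q_1(b)=1$ and $\|u_0\|_2\le1$, there is a constant $|\chi|\le C$ such that, for $k\ge5$,
\[
\|h_k\|_2\asymp\lambda^k,\qquad\|u_k-\chi h_k\|_2\le C(\theta\lambda)^k .
\]
\end{proposition}

\begin{proof}
For $k\ge1$ the variables $h_k,u_k$ vanish when $y\le0$. Therefore $2\|h_k\|_2^2$ and $2\|u_k\|_2^2$ are the limits of $q_{k+1}(\beta)$ and $\rho_{k+1}(\beta)$ as $\beta\to\infty$. The first claim follows from \eqref{eq:shape}.

\emph{Step 1: the Onsager term.} Let $\Lambda_k(y)=\E[\bar Bu_k\mid y]$. Then $O_k(\beta)=2\E[v(\beta y')\Lambda_{k-1}(y')]$, where $y'$ is a standard Gaussian. The term $w_k$ does not contribute to $\Lambda_k$, by the symmetry $\bar B\mapsto-\bar B$. Thus, for $y>0$,
\[
\Lambda_k(y)=2\E_{y'}\big[S(y,y')\Lambda_{k-1}(y')\big],\qquad S(y,y')=\E_{\bar B}\big[\P(z_k>0\mid y,b)\,v(by')\,\bar B\bar B^\top\big].
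\]
For $y'>0$, the eigenvalues of $\E[v(by')\bar B\bar B^\top]$ are among $\psi(y')$ and $\E v(by')$. By \eqref{eq:cheb}, $0\preceq S(y,y')\preceq\psi(y')I$. For $y'\le0$ we have $S=0$. It follows that $\sup|\Lambda_1|\le2\E|\Lambda_0(y')|\le2$ and $\sup|\Lambda_{k+1}|\le\kappa\sup|\Lambda_k|$. Hence
\begin{equation}\label{eq:onsager}
\sup|O_k|\le C\kappa^k .
\end{equation}

\emph{Step 2: the covariances.} For $k\ge4$ the pair $(y,z_k)$ is nondegenerate given $b$, by \eqref{eq:shape}. The Onsager term is odd in $\bar B$, so it does not contribute to $\dot\mu_{k+1}$ or $\dot q_{k+1}$. Gaussian integration by parts in $w_k$ gives
\begin{equation}\label{eq:linear}
\begin{aligned}
\dot\mu_{k+1}(\beta)&=2\E\big[\dot\mu_k(b)\,(yv_\beta)'(y)\,\one_{z_k>0}\big]+2\E\big[\dot q_k(b)\,yv_\beta(y)\,\varphi_k(y,b)\big],\\
\dot q_{k+1}(\beta)&=2\E\big[\dot\mu_k(b)\,v_\beta'(y)\,\phi(z_k)\big]+2\E\big[\dot q_k(b)\,v_\beta(y)\,\one_{z_k>0}\big],
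\end{aligned}
\end{equation}
where $\varphi_k(y,b)$ is the conditional density of $z_k$ at $0$. This linear map has a nonnegative kernel. Taking $u=h$ shows that it sends $(\mu_k,q_k)$ to $(\mu_{k+1},q_{k+1})$. Hence the ratios $F_k=(\dot\mu_k/\mu_k,\ \dot q_k/q_k)$, viewed as one function on two copies of $(0,\infty)$, satisfy $F_{k+1}=P_kF_k$ for a Markov kernel $P_k$.

Let $b\in[1,2]$ and $y>0$. By \eqref{eq:shape}, the conditional mean of $z_k$ is at least $c\lambda^ky$, and its conditional variance is at least $(1-\psi(2))q_k(b)\ge c\lambda^{2k}$. So
\[
\P(z_k>0\mid y,b)\ge\tfrac12,\qquad\E[\phi(z_k)\mid y,b]\ge c\lambda^k(1+y).
\]
Integration by parts gives $\E(yv_\beta)'=\E[yv'_\beta]+\E v_\beta=\psi(\beta)/2$ and $\E v_\beta'=\E[yv_\beta]$. With \eqref{eq:cheb} this yields $\E[(1+y)v'_\beta]\ge c\psi(\beta)$. Now use \eqref{eq:shape}. For nonnegative $\dot\mu_k$, the first terms in the two lines of \eqref{eq:linear}, divided by $\mu_{k+1}(\beta)$ and $q_{k+1}(\beta)$ respectively, are both at least
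\begin{equation}\label{eq:doeblin}
c_0\,\E\big[\dot\mu_k(b)/\mu_k(b)\ \big|\ 1\le b\le2\big],
\end{equation}
where $c_0\in(0,1)$ does not depend on $k$ or $\beta$. This is Doeblin's condition. The intervals $[\inf F_k,\sup F_k]$ are therefore nested, and their lengths contract by $1-c_0$ at each step.

To start the contraction, note that $\rho_k$ and $O_k$ are bounded for $k\le4$, so $\E[u_4^2\mid y]\le C(1+y^2)$. Hence $\rho_5\le C\psi$. Cauchy--Schwarz gives $\dot\mu_5^2\le\psi\rho_5$ and $\dot q_5^2\le q_5\rho_5$, so $|F_5|\le C$. Let $\chi$ be the common point of the intervals, and replace $u_k$ by $u_k-\chi h_k$. This does not change $O_k$, and now
\[
|\dot\mu_k|\le\epsilon_k\mu_k,\qquad|\dot q_k|\le\epsilon_kq_k,\qquad\epsilon_k=C(1-c_0)^k\qquad(k\ge5).
\]

\emph{Step 3: the variance.} The regression of $w_k$ on $(y,z_k)$, given $\bar B$, is
\[
\hat w_k=\dot\mu_ky+\frac{\dot q_k-\mu_k\dot\mu_k}{q_k-\mu_k^2}(z_k-\mu_ky),
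\qquad\text{so}\qquad
\E[\hat w_k^2\mid y,b]\le\epsilon_k^2\Big(\mu_k^2y^2+\frac{4q_k}{1-\psi(b)}\Big).
\]
We have $1-\psi(\beta)=\E[g_1^2g_2^2;\beta|g_1g_2|\le t]\ge c(1+\beta)^{-3}$, so $1/(1-\psi(b))$ is integrable. The residual $w_k-\hat w_k$ is centered given $(y,z_k,\bar B)$ and has variance at most $\rho_k(b)$. Using \eqref{eq:onsager} and \eqref{eq:cheb}, we obtain
\[
\rho_{k+1}(\beta)\le2\E\big[\rho_k(b)\,v_\beta(y)\,\one_{z_k>0}\big]+C\big(\epsilon_k^2\lambda^{2k}+\kappa^{2k}\big)\psi(\beta).
\]
The second line of \eqref{eq:linear} with $u=h$, together with \eqref{eq:doeblin}, gives $2\E[q_k(b)v_\beta(y)\one_{z_k>0}]\le(1-c_0)q_{k+1}(\beta)$. Therefore
\[
\sup\frac{\rho_{k+1}}{q_{k+1}}\le(1-c_0)\sup\frac{\rho_k}{q_k}+C\epsilon_k^2+C(\kappa/\lambda)^{2k}.
\]
Since $\sup\rho_5/q_5\le C$ and $\kappa<\lambda$, we conclude that $\rho_k\le C\theta^{2k}q_k$ for some $\theta<1$.
\end{proof}

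\subsection{The network at fixed depth}
Fix a compact set $\mathcal X$ of admissible inputs. From now on constants may depend on $s$, $d_{\rm out}$, the batch and $\mathcal X$. They do not depend on $L$, $r$ or $x\in\mathcal X$, except for the rates of exponential convergence at fixed depth.

Fix $L\ge2$. Call a sequence of realizations of $\mathcal F$, with $n\to\infty$, \emph{typical} if the bounds and limits of Lemma~\ref{lem:dense} hold along it and $r$ converges. Let $\Gamma$ be the variable \eqref{eq:Gamma} for independent limit types of layers $l$ and $l-1$. If $r_a\neq0$, then $\Gamma\ne0$ almost surely on $\{Y_a>0,Y'_a>0\}$, because $B$ has a density when $l<L$ and $Y'$ has one when $l=L$. So $\P(\Gamma\ne0)\ge1/4>1-s$, and there is a unique $t_l>0$ with
\[
\P(|g\Gamma|>t_l)=1-s .
\]
A \emph{frozen sequence} consists of a typical sequence and deterministic thresholds $\hat t_l\to t_l$. Along it, $X_l$ keeps the entries with $|G_{ij}\Gamma_{ij}|>\hat t_l$, and probabilities are conditional on $\mathcal F$. The layers are then independent and satisfy (A)--(C), with $V=\E_g[g^2;|g\Gamma|>t_l]$.

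\begin{lemma}[Freezing the thresholds]\label{lem:freeze}
Suppose that a property of the pruned network fails with exponentially small probability along every frozen sequence. Then it holds with high probability in the original model.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dense} and a subsequence argument, it suffices to work along a typical sequence. By Lemma~\ref{lem:dec}, the fraction of scores $|G_{ij}\Gamma_{ij}|$ above a level $\tau>0$ converges in probability to $\P(|g\Gamma|>\tau)$. So the last kept and the first discarded scores of layer $l$ both converge to $t_l$.

Two distinct entries of $G$ have joint density at most $Ce^{-(\xi^2+\xi'^2)/4}$. The joint density of their scores on $[t_l/2,2t_l]^2$ is therefore at most $C/t_l^2$. A union bound over at most $n^4$ pairs shows that, with high probability, no two scores in this interval are within $n^{-5}$ of each other.

Thus the masks coincide with threshold masks for some $\hat t_l\in n^{-6}\mathbb Z$ with $|\hat t_l-t_l|\le\delta_n$, where $\delta_n\to0$ is deterministic. There are at most $n^{6L}$ choices. Apply the hypothesis to the worst choice for each $n$, and take a union bound.
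\end{proof}

Along a frozen sequence, Theorem~\ref{thm:layer}(c) shows inductively that the empirical law of $(\omega^l_i,h^l_i)$ converges exponentially. Denote the limit by $(\omega,\h_l)$. The law of $(Y,B,\h_l)$ is invariant under $B\mapsto-B$. Indeed, this holds for $l=0$. If it holds for $l-1$, then $O=0$ in \eqref{eq:state} because $V$ does not depend on $B'$, and the invariance passes to layer $l$ because $V$ is even in $B$. Note also that $\h_l=0$ when $l\ge1$ and all $Y_a\le0$.

\begin{lemma}[No layer destroys the signal]\label{lem:nondeg}
For $1\le l\le L$ we have $c\|\h_{l-1}\|_2\le\|\h_l\|_2\le\|\h_l\|_4\le C\|\h_{l-1}\|_2$.
\end{lemma}

\begin{proof}
In \eqref{eq:state}, the sum of $|A|^2$ and the conditional variance is at most $2\|\h_{l-1}\|_2^2$. This gives the upper bound.

Let $\mathcal A$ be the event that all $Y_a$ are positive. On $\mathcal A$, the function $V$ equals a function $V_+$ of $(B,Y')$ alone. Put $q(B)=2\E'[V_+\h_{l-1}^2]$ and $Q_l=\E q(B)$. Given $B$, the variable $\h_l$ agrees on $\mathcal A$ with $\phi(\zeta)$, where $(Y,\zeta)$ is centered Gaussian, $\zeta$ has variance $q(B)$, and
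\[
\operatorname{Cov}(Y_a,\zeta)=2\E'[V_+\phi(Y_a')\h_{l-1}]\ge0 .
\]
All covariances of $(Y,\zeta)$ are nonnegative, so Slepian's inequality gives $\P(\mathcal A,\ \zeta\ge\sqrt{q(B)}\mid B)\ge2^{-m}\P(g>1)$. If an event $\mathcal E$ depends only on $Y$, Cauchy--Schwarz given $B$ yields $\E[\h_l^2;\mathcal A\cap\mathcal E]\le\sqrt{3\P(\mathcal E)}\,Q_l$. Hence there is $p_0>0$ such that
\begin{equation}\label{eq:mass}
\E[\h_l^2;\mathcal A\setminus\mathcal E]\ge cQ_l\qquad\text{whenever }\P(\mathcal E)\le p_0 .
\end{equation}

We claim that $Q_l\ge cQ_{l-1}$ for $l\ge2$. On $\mathcal A\times\mathcal A'$ we have $\Gamma=\Gamma_+:=\sum_a\langle r_a,B_a\rangle Y_a'$. Given $Y'$, the variable $\Gamma_+$ is centered Gaussian. Its variance $S(Y')$ is a positive semidefinite quadratic form of trace $|r|^2=1$. Put $\varsigma^2=\E S(Y')$, which is at least the smallest eigenvalue of $K^{l-1}$. Diagonalization shows that $S(Y')$ stochastically dominates $\varsigma^2g^2/m$. So $\mathcal E'=\{S(Y')<c\varsigma^2\}$ has probability at most $p_0$ for small $c$.

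Moreover $t_l\le C\varsigma$. For large $l$, by \eqref{eq:corr}, outside an event of probability $(1-s)/2$ the coordinates of $Y$ share one sign and so do those of $Y'$. In that case $|\Gamma|\le|\Gamma_+|$, and Chebyshev's inequality applies. For the finitely many other $l$ we have $\varsigma\ge c$ and $\E\Gamma^2\le C$. It follows that $\E_BV_+\ge c$ on $\mathcal A'\setminus\mathcal E'$. Now \eqref{eq:mass} at layer $l-1$ proves the claim.

For $l=1$ we have $\Sigma^1\succeq cI$ and $t_1\le C$. Choose $a$ with $|r_a|\ge m^{-1/2}$. Then $\E_BV_+\ge c$ on $\{Y'_a\ge1\}$, and $\E[\h_0^2;Y'_a\ge1]\ge c$ by admissibility and compactness. So $Q_1\ge c$.

Finally, the probability that the $Y_a$ have mixed signs tends to $0$ as $l\to\infty$. With \eqref{eq:mass} and the fourth moment bound this gives
\[
cQ_l\le\E\h_l^2\le Q_l+\eta_l\,\E\h_{l-1}^2,
\]
where $\eta_l\to0$ does not depend on $L$, $r$ or $x$. Dividing by $Q_l\ge cQ_{l-1}$ shows by induction that $\E\h_l^2/Q_l$ is bounded. Hence $\E\h_l^2\asymp Q_l$, and the lower bound follows.
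\end{proof}

\subsection{Blocks of deep layers}
Given $h\in\R^n$, let $\mathcal J=D_{l+N}X_{l+N}\cdots D_{l+1}X_{l+1}$, where the gates are those obtained by feeding $h$ into layer $l+1$. The output of this block is $\mathcal Jh$.

\begin{proposition}[One block]\label{prop:block}
There is a constant $C_1$ with the following property. For all $N\ge6$ and $\varepsilon\in(0,1)$ there are $l_0$ and $\delta>0$ such that, if $l\ge l_0$ and $l+N\le(1-\varepsilon)L$, then the following holds along every frozen sequence for large $n$.

Let $h,u\in\R^n$ be deterministic, with $|u|=\sqrt n$. Suppose that the empirical law of $(\omega^l_i,h_i)$ is within $\delta$ of the law of $(\omega,\h_l/\|\h_l\|_2)$. Then, with probability at least $1-e^{-\delta n}$,
\begin{equation}\label{eq:block}
C_1^{-1}\lambda^N\le\frac{|\mathcal Jh|}{\sqrt n}\le C_1\lambda^N,\qquad\min_{|\chi|\le C_1}\frac{|\mathcal J(u-\chi h)|}{\sqrt n}\le C_1(\theta\lambda)^N .
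\end{equation}
\end{proposition}

\begin{proof}
We argue by compactness. Suppose that the statement fails for some $N$ and $\varepsilon$. For each $j$ there is then a counterexample with $l\ge j$ and $\delta=1/j$, in which $n$ may be taken as large as we wish. Take $n$ increasing in $j$, and so large that the empirical laws of the types in layers $l,\dots,l+N$, the vector $r$ and the thresholds are within $1/j$ of their fixed-depth limits.

By Lemma~\ref{lem:kernels}, these limit types have bounded fourth moments, and $\Sigma^{l-1},\dots,\Sigma^{l+N}$ are bounded below by a positive multiple of $I$. Pass to a subsequence along which the laws of the types, these matrices and $r$ converge. Since $K^l$ and $\dot K^l$ tend to $\one\one^\top$, the matrices have a common limit $\Sigma\succ0$. In each layer of the block the limit type satisfies
\[
Y=y\one,\qquad\Delta=\one_{y>0}B,\qquad\bar B=\Sigma^{-1/2}B,\qquad\bar\Delta=\sqrt2\,\one_{y>0}\bar B,
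\]
and $\bar Y,\bar B$ are independent standard Gaussian vectors. Let $e'$ be a subsequential limit of the unit vectors $K^{1/2}e_1$, where $K$ is the kernel of the layer. Then $y=\langle e',\bar Y\rangle$ and, on the column side, $\sqrt2\,\phi(y')=\langle e',\bar H\rangle$.

Write $\sum_a\langle r_a,B_a\rangle=\varsigma\langle e,\bar B\rangle$ with $\varsigma>0$ and $|e|=1$. Then $|\Gamma|=\varsigma\one_{y>0}\,b\,\phi(y')$. The thresholds therefore converge to $\varsigma t$, and (A)--(C) hold along our sequence with
\begin{equation}\label{eq:Vdeep}
V=\one_{y>0}\,v(by').
\end{equation}
The batch and the loss no longer appear in this kernel. Consider \eqref{eq:state}. On $\{y\le0\}$ it gives $\zeta=0$. On $\{y>0\}$ the matrix $A$ depends only on $b$, and $A^\top e'=2\E'[v(by')y'\mathsf f]$. Also $O^\top\bar\Delta=2\E'[v(by')\mathsf f\bar B'^\top]\bar B$. Hence \eqref{eq:state}, followed by the gate, is exactly the step \eqref{eq:deep}.

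By Lemma~\ref{lem:nondeg} we may also assume that the empirical law of $(\omega_i^l,h_i)$ converges. Its limit $h_0\ge0$ has the required symmetry, vanishes on $\{y<0\}$, and satisfies $\|h_0\|_2=1$ and $\|h_0\|_4\le C$. The last three properties give $\E[h_0^2;y\ge c]\ge1/2$. So $\E q_1(b)\asymp1$, and hence $\E q_2(b)\asymp1$.

The vector $u$ may be localized, so we use parts (a) and (b) of Theorem~\ref{thm:layer} in the first layer of the block. Along a further subsequence, the empirical law of the types and of the gated images of $h$ and $u$ converges exponentially to some $(\omega,h_1,u_1)$ with $\|u_1\|_2\le C$. Part (c) shows that $h_1$ is given by \eqref{eq:deep}.

In the remaining layers apply part (c) to both vectors. The gate map $(z,w)\mapsto(\phi(z),\one_{z>0}w)$ has linear growth. It is almost surely continuous under the limit law, because $z=w=0$ on $\{y\le0\}$ and $q_k(b)>0$. So exponential convergence passes through the gates.

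The limit is thus a deep trajectory started at $(h_1,u_1)$. After normalization, Proposition~\ref{prop:deep} gives the limiting versions of \eqref{eq:block} with a constant that does not depend on $N$ or $\varepsilon$. Let $C_1$ be twice this constant. Then \eqref{eq:block} fails along our sequence with probability at most $e^{-cn}$ for some $c>0$. This contradicts a failure probability larger than $e^{-n/j}$.
\end{proof}

The next lemma turns a bound for single vectors into a bound on the spectral norm. It works because a matrix has few singular values much larger than their root mean square.

\begin{lemma}[From vectors to norms]\label{lem:net}
Let $F$ be a deterministic $n\times n$ matrix. Let $\mathcal T$ be a random $n\times n$ matrix with $\P(|\mathcal Tu|>\varrho|u|)\le e^{-\delta n}$ for every fixed $u$. With probability at least $1-(n+1)e^{-\delta n/2}$,
\[
\|\mathcal TF\|_\HS\le\varrho\|F\|_\HS,\qquad\|\mathcal TF\|\le2\varrho\|F\|+\frac{2\|\mathcal T\|\,\|F\|_\HS}{\sqrt{\delta n}} .
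\]
\end{lemma}

\begin{proof}
The first bound is a union bound over the columns of $F$. For the second, write $F=F_1+F_2$, where $F_1$ carries the $\lfloor\delta n/4\rfloor$ largest singular values. Then $\|F_2\|\le2\|F\|_\HS/\sqrt{\delta n}$. The unit sphere of the range of $F_1$ has a $\frac12$-net with at most $5^{\delta n/4}\le e^{\delta n/2}$ points. A union bound over this net shows that $\mathcal T$ has norm at most $2\varrho$ on that range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:freeze} we may work along a frozen sequence. For fixed $L$, every statement below holds outside an event of exponentially small probability. In particular $\|X_l\|\le C$ for all $l$.

Fix $N$ and $\varepsilon$, and take $l_0,\delta$ from Proposition~\ref{prop:block}. Put $l_j=l_0+jN$, and let $k$ be the largest index with $l_k\le(1-\varepsilon)L$. At most $l_0+N+\varepsilon L$ layers lie outside the $k$ blocks. Conditionally on the layers up to $l_j$, the proposition applies to $h=h^{l_j}/\|\h_{l_j}\|_2$. Denote the corresponding block by $\mathcal J_j$.

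\emph{Lower bound.} The first part of \eqref{eq:block} gives $\|\h_{l_{j+1}}\|_2\ge C_1^{-1}\lambda^N\|\h_{l_j}\|_2$. Use Lemma~\ref{lem:nondeg} for the other layers. Since $Jz^0=z^L$ and $|z^L|\ge|h^L|$,
\begin{equation}\label{eq:lower}
\|J\|\ge\frac{|z^L|}{|z^0|}\ge c^{\,l_0+N+\varepsilon L}\big(C_1^{-1}\lambda^N\big)^k .
\end{equation}

\emph{Upper bounds.} Let $F_j=D_{l_j}X_{l_j}\cdots D_1X_1D_0$, and let $\Pi_j$ be the projection orthogonal to $h^{l_j}$. Since $\mathcal J_jh^{l_j}=h^{l_{j+1}}$,
\[
F_{j+1}=\mathcal J_jF_j,\qquad\Pi_{j+1}F_{j+1}=(\Pi_{j+1}\mathcal J_j)(\Pi_jF_j).
\]
By \eqref{eq:block}, Lemma~\ref{lem:net} applies conditionally to the first recursion with $\varrho=C\lambda^N$, and to the second with $\varrho=C(\theta\lambda)^N$. In both cases $\|\mathcal T\|\le C^N$, and the Hilbert--Schmidt norm after $j$ blocks is at most $C^{l_0}\varrho^j\sqrt n$. The spectral norms $S_j$ therefore satisfy
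\[
S_{j+1}\le2\varrho S_j+2\delta^{-1/2}C^{N+l_0}\varrho^j .
\]
Hence $S_k\le C'(2\varrho)^k$, where $C'$ depends on $N$ and $\varepsilon$ but not on $L$. The layers after $l_k$ map $h^{l_k}$ to $z^L$, and their product has norm at most $C^{N+\varepsilon L}$. We conclude that
\begin{equation}\label{eq:upper}
\|J\|\le C'C^{N+\varepsilon L}\big(C\lambda^N\big)^k,\qquad\|\Pi J\|\le C'C^{N+\varepsilon L}\big(C(\theta\lambda)^N\big)^k .
\end{equation}

The constants $c,C,C_1$ do not depend on $N$ or $\varepsilon$, and $kN/L\to1-\varepsilon$ as $L\to\infty$. Choose $N$ large, $\varepsilon$ small, and then $L$ large. Then \eqref{eq:lower} and \eqref{eq:upper} give (i), and the bound on $\|\Pi J\|$ in (ii) for any $\gamma<\log(1/\theta)$. Finally $\sigma_2(J)\le\|\Pi J\|$ because $J-\Pi J$ has rank one. The required depth is uniform over $x\in\mathcal X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
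The factor of layer $l$ is $\alpha_l=\sqrt{2n}/\|X_l\|_\HS$. Along a frozen sequence, Lemma~\ref{lem:dec} gives $\alpha_l^{-2}\to\E V\le1$ with exponentially small deviation probabilities. By the compactness argument leading to \eqref{eq:Vdeep}, $\E V\to\nu/4$ as $l\to\infty$, uniformly over $r$ and over $L\ge l/(1-\varepsilon)$. Thus the geometric mean of the $\alpha_l$ is at least $2/\sqrt\nu-o(1)$ as $L\to\infty$. Since $2\lambda/\sqrt\nu\ge\sqrt2$, Theorem~\ref{thm:main}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:align}]
Take $\mathcal X=[x,x']$ and $x_\tau=x+\tau(x'-x)$. The curve $\tau\mapsto z^L(x_\tau)$ is piecewise linear, with derivative $J(x_\tau)W_{\rm in}(x'-x)$ almost everywhere. With high probability it is $C^L\sqrt n$-Lipschitz. By Fubini's theorem, the set of $\tau$ at which the bounds of Theorem~\ref{thm:main} fail has measure tending to $0$ in probability. The bound $|z^L(x_\tau)|\ge c^L\sqrt n$ therefore extends to every $\tau$. The angular speed of the curve is $|\Pi JW_{\rm in}(x'-x)|/|z^L|$. It is at most $C^L$ on the exceptional set and at most $Ce^{-\gamma L}$ elsewhere. Integrating over $\tau$ proves the claim.
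\end{proof}

\section{Jacobian with Randomized Signs}

Is the collapse caused by the mask, or by the correlation between the mask and the weights? Reinitializing the surviving weights is a standard experimental way to separate the two \cite{frankle}. The next theorem shows that changing only their signs already removes the collapse.

\begin{theorem}[Random signs remove the collapse]\label{thm:signs}
Multiply the entries of $X_1,\dots,X_L$ by independent uniform signs. Let $J^\pm$ be the Jacobian of the resulting network at an admissible input. Then
\[
\|J^\pm\|=(\nu/2)^{L/2}e^{o(L)},\qquad n^{-1/2}\|J^\pm\|_\HS=(\nu/2)^{L/2}e^{o(L)} .
\]
Thus the factor $\sqrt{2/\nu}$ stabilizes both the largest and the root-mean-square singular value.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:layer} holds for the signed matrix with $A=O=0$. Indeed, Lemma~\ref{lem:dec} remains valid if we write each sign as the sign of an additional independent Gaussian, placed in the block of its row or entry. In Lemma~\ref{lem:row}, the signs make the errors $\Phi_{ij}(G_{ij})-\Phi_{ij}(g_j)$ orthogonal, so $G_{ij}$ may simply be replaced by $g_j$. Lemmas~\ref{lem:freeze} and~\ref{lem:nondeg} hold with the same proofs, the covariances $\operatorname{Cov}(Y_a,\zeta)$ now being zero.

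In the deep recursion $\mu_k,\dot\mu_k,O_k$ are replaced by zero. Then $(z_k,w_k)$ is symmetric and independent of $y$, and
\[
\E q_{k+1}(b)=\tfrac\nu2\,\E q_k(b),\qquad\E\rho_{k+1}(b)=\tfrac\nu2\,\E\rho_k(b).
\]
So Propositions~\ref{prop:deep} and~\ref{prop:block} hold with $\sqrt{\nu/2}$ in place of $\lambda$, with $\theta=1$ and with $\chi=0$. The proof of Theorem~\ref{thm:main}(i) gives the rate of $\|J^\pm\|$. This also bounds $n^{-1/2}\|J^\pm\|_\HS$ from above.

For the lower bound, let $\xi$ be an independent vector of uniform signs. Propagate the tangent vector $D_0\xi$ together with $h^0$, at fixed depth, and call the limits $\mathsf u_l$. Since $\mathsf u_{l-1}$ vanishes where $\h_{l-1}$ does, its image vanishes whenever the pre-activation has zero conditional variance. The gate map is thus almost surely continuous, and symmetry gives
\[
\E[\mathsf u_l^2\mid\omega]=\E'[V\mathsf u_{l-1}^2].
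\]
The limits $\tilde\h_l$ of the forward pass started from $\tilde h^0=\phi'(z^0)$ obey the same linear recursion, and $\tilde\h_0^2=\mathsf u_0^2$. Hence $\|\mathsf u_L\|_2=\|\tilde\h_L\|_2$. Lemma~\ref{lem:nondeg} and the proof of \eqref{eq:lower} apply to this initial vector without change. So, for $\varepsilon>0$ and large $L$, we have $|J^\pm\xi|^2\ge n(\nu/2)^Le^{-\varepsilon L}$ with high probability. Given $J^\pm$, Markov's inequality gives $|J^\pm\xi|^2\le2\|J^\pm\|_\HS^2$ with probability at least $1/2$. The two facts together prove the lower bound.
\end{proof}

The variance-matching factor of a deep layer is $2/\sqrt\nu$, which is $\sqrt2$ times too large even here. The reason can be read from \eqref{eq:Vdeep}. The same half of the neurons loses all incoming and all outgoing weights, so the effective width is $n/2$.

\section{Conclusion and Limitations}

We determined the scaling that stabilizes the Jacobian norm of a ReLU network pruned by sensitivity, a case left open in \cite{source}. The factor is a function of the sparsity alone, and it is smaller than the variance-matching factor. A stable norm is also a weaker guarantee here than for random or magnitude-based pruning. When the norm is stable, every other singular value vanishes exponentially. This collapse comes from the dependence between the mask and the weights, and random signs remove it.

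Our results concern bias-free ReLU MLPs at initialization. The batch and the sparsity are fixed, and the width tends to infinity before the depth. We prove that $\gamma(s)$ is positive but do not compute its optimal value. We rank the weights within each matrix and allow one scaling factor per layer. A single threshold for all layers and a separate factor for each neuron, both used in the experiments of \cite{robust}, are not covered. The effect of the collapse on training also remains open.

\end{document}
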